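\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath,amsthm,a4wide}
\numberwithin{equation}{section}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calW}{\mathcal{W}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Riccati equations with boundary zeros]{The $H^\infty$ algebraic Riccati
equation in Banach algebras with zeros on the imaginary axis and at infinity}
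\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let the data of a full information $H^\infty$ problem have entries in a
commutative unital semisimple complex Banach algebra, whose involution acts on
the data as the pointwise adjoint. Assume that, pointwise, the system is left
invertible and the performance level is strictly achievable. We allow zeros on
the imaginary axis and at infinity, of multiplicity at most $\mu$, where
$\mu\geq1$. We show that the semistabilizing solution of the Riccati equation
is H\"older continuous of order $1/\mu$ in the data, and that this order is best
possible. For spatially invariant systems on $\mZ^d$ with symbols of H\"older
smoothness $k$, the solution lies in the Wiener algebra for all such data if
and only if $\mu(d-1)<2$ and $k>\mu d/2$.
\end{abstract}

\maketitle

\section{Introduction}

The full information $H^\infty$ problem concerns the system
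\begin{align*}
x'(t)&=Ax(t)+Bu(t)+Ew(t),\\
z(t)&=Cx(t)+D_1u(t)+D_2w(t),
\end{align*}
with state $x(t)\in\mC^n$, control $u(t)\in\mC^m$, disturbance
$w(t)\in\mC^\ell$ and output $z(t)\in\mC^p$. The aim is to stabilize the system
while keeping the gain from $w$ to $z$ below a level $\gamma>0$, which is fixed
throughout. Put
$$
\Sigma=(A,B,C,D_1,D_2,E),\quad \bB=[\,B\;\;E\,],\quad \bD=[\,D_1\;\;D_2\,],\quad
\Theta=\bD^*\bD-\begin{bmatrix}0&0\\0&\gamma^2I_\ell\end{bmatrix}.
$$
The associated Riccati equation and closed loop matrix are
\begin{gather}
\label{ric}
A^*P+PA+C^*C-(P\bB+C^*\bD)\,\Theta^{-1}(\bB^*P+\bD^*C)=0,\\
\label{acl}
A_{\rm cl}=A-\bB\,\Theta^{-1}(\bB^*P+\bD^*C).
\end{gather}

For a spatially invariant system the data are functions of a spatial frequency,
and the controller is spatially localized when $P$ belongs to a suitable Banach
algebra of such functions \cite{BPD}. Let $R$ be a commutative unital
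semisimple complex Banach algebra with an involution $\cdot^\star$ and maximal
ideal space $M(R)$. For a matrix $X$ over $R$, write $\widehat X$ for the
entrywise Gelfand transform, and $X^\star$ for the transpose with the
involution applied to each entry. Building on work with Curtain on the linear
quadratic (LQ) problem \cite{CS}, Sasane proved the following. We keep the
labels of his hypotheses.

\begin{theorem}[\cite{Sas}]
\label{thm_sasane}
Let $\Sigma$ have entries in $R$. Assume that at every $\varphi\in M(R)$:
\begin{itemize}
\item[(A1)] $\widehat{X^\star}=(\widehat X)^*$ for each of the six matrices $X$
in $\Sigma$;
\item[(A2)] the system $(\widehat A,\widehat B,\widehat C,\widehat{D_1})$ is
left invertible;
\item[(A3)] for some complex matrices $F_1,F_2$, which may depend on $\varphi$,
the matrix $\widehat A+\widehat BF_1$ is Hurwitz and
$$
\|(\widehat C+\widehat{D_1}F_1)(sI-\widehat A-\widehat BF_1)^{-1}
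(\widehat E+\widehat BF_2)+\widehat{D_2}+\widehat{D_1}F_2\|_\infty<\gamma;
$$
\item[(A5)] no invariant zero of the system in {\rm(A2)} is imaginary;
\item[(A6)] $\widehat{D_1}$ is injective.
\end{itemize}
Then \eqref{ric}, read with $\star$ in place of $*$, has a solution
$P\in R^{n\times n}$ such that $\widehat P\geq0$ on $M(R)$ and
$\|e^{tA_{\rm cl}}\|$ decays exponentially as $t\to\infty$.
\end{theorem}

The LQ result has been carried over to noncommutative algebras by Curtain
\cite{Cur11}, and to $q$-Banach algebras by Motee and Sun \cite{MS}. In all
these works the closed loop is exponentially stable. This rules out some
natural problems. For instance, (A5) fails at spatial frequency zero for a
vehicle platoon in which positions are penalized only through their differences
\cite{JB}, and (A6) fails wherever the weight on the control degenerates.

In this article we drop both (A5) and (A6). For constant matrices, the
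semistabilizing solution is known to remain continuous in the data as long as
the system is left invertible; this is due to Saberi and Stoorvogel \cite{SS},
and \cite{RR} has related results for the LQ equation. Continuity, however,
says nothing about spatial decay. We find the optimal H\"older exponent, and we
determine which dimensions, multiplicities and degrees of smoothness guarantee
a solution in the Wiener algebra. Two difficulties arise.
\begin{enumerate}
\item The linearization of \eqref{ric} is no longer invertible, so the implicit
function theorem used in \cite{CS,Sas} does not apply. We replace it by a bound
for the derivative of the stabilizing solution that stays useful as zeros
approach the axis (Proposition~\ref{prop_derivative}).
\item That bound needs $L^1$ estimates for the saddle point trajectories,
uniformly as the closed loop poles approach the axis. Condition (A3) directly
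gives only $L^2$ estimates. We pass from $L^2$ to $L^1$ by splitting off an
operator of bounded rank (Lemma~\ref{lem_inverse}).
\end{enumerate}

\begin{notation}
Euclidean norms are written $|\cdot|$. The letter $K$ denotes positive
constants that may change from line to line. For complex data $\Sigma$ let
$$
S_\Sigma(s)=\begin{bmatrix}A-sI&B\\C&D_1\end{bmatrix},\qquad
\delta_\Sigma(\omega)=\det\big(S_\Sigma(i\omega)^*S_\Sigma(i\omega)\big)
\quad(\omega\in\mR).
$$
By the Cauchy--Binet formula, $\delta_\Sigma$ is a nonnegative polynomial of
degree at most $2n$, and its coefficient of $\omega^{2n}$ is $\det(D_1^*D_1)$.
Left invertibility means that $\delta_\Sigma\not\equiv0$. In that case the
multiplicity of $i\omega$ as an invariant zero is half the order of vanishing
of $\delta_\Sigma$ at $\omega$, and the multiplicity of the zero at infinity is
$n-\frac12\deg\delta_\Sigma$. We denote the largest of these multiplicities by
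$\mu(\Sigma)$. Thus $0\leq\mu(\Sigma)\leq n$, and (A5) and (A6) together say
that $\mu(\Sigma)=0$.

We write $\Omega$ for the set of complex data, of the sizes at hand, that
satisfy (A2) and (A3). For $\epsilon\geq0$, we write $\Sigma_\epsilon$ for the
data obtained from $\Sigma$ when the output $z$ is replaced by
$(z,\epsilon x,\epsilon u)$.
\end{notation}

Under (A3) and (A6) the matrix $\Theta$ is invertible, since it is positive
definite on $\{w=0\}$ and negative definite on $\{u=F_2w\}$. Without (A6) it is
singular. We therefore express the equation by a rank condition, as is
customary for singular problems \cite{ST}.

\begin{definition}
\label{def_semi}
For complex data $\Sigma$ and a Hermitian $P\in\mC^{n\times n}$, let
$$
\calL_\Sigma(P)=\begin{bmatrix}A^*P+PA+C^*C&P\bB+C^*\bD\\
\bB^*P+\bD^*C&\Theta\end{bmatrix}.
$$
We call $P$ a {\em semistabilizing solution} if $\calL_\Sigma(P)$ has rank
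$m+\ell$, and no $(x,v)\in\ker\calL_\Sigma(P)$ with $x\neq0$ satisfies
$Ax+\bB v=sx$ with $\re s>0$.
\end{definition}

When $\Theta$ is invertible, a Schur complement shows that this means precisely
that $P$ solves \eqref{ric} and that the eigenvalues of $A_{\rm cl}$ lie in the
closed left half plane. Here is the main result.

\begin{theorem}
\label{main_theorem}
Let $\Sigma$ have entries in $R$ and satisfy {\rm(A1)--(A3)}. Let $\mu\geq1$ be
an integer with $\mu(\widehat\Sigma(\varphi))\leq\mu$ for all
$\varphi\in M(R)$; the choice $\mu=n$ is always allowed.
\begin{enumerate}
\item For every $\varphi$, the data $\widehat\Sigma(\varphi)$ have exactly one
semistabilizing solution $\Pi(\varphi)$, and $\Pi(\varphi)\geq0$.
\item There is a $K$ such that
$$
\|\Pi(\varphi)-\Pi(\psi)\|\leq
K\,|\widehat\Sigma(\varphi)-\widehat\Sigma(\psi)|^{1/\mu}
\qquad(\varphi,\psi\in M(R)).
$$
\item For all small $\epsilon>0$, the Riccati equation of $\Sigma_\epsilon$ has
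an exponentially stabilizing solution $P_\epsilon\in R^{n\times n}$, and
$\sup_\varphi\|\widehat{P_\epsilon}(\varphi)-\Pi(\varphi)\|\leq
K\epsilon^{1/\mu}$.
\item We have $\Pi=\widehat P$ for some $P\in R^{n\times n}$ in each of these
cases:
\begin{enumerate}
\item {\rm(A5)} and {\rm(A6)} hold;
\item $\mu=1$, and $F(f_1,\dots,f_N)\in\widehat R$ whenever
$f_1,\dots,f_N\in\widehat R$ are real valued and $F:\mR^N\to\mR$ is Lipschitz;
\item $\widehat R=C(M(R))$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Case (4a) is Theorem~\ref{thm_sasane}, which we use and do not reprove. Part
(1) belongs to the classical theory, but we prove it in the form needed here.
The new content lies in the estimates (2) and (3) and in their consequences.
Case (4b) covers Lipschitz algebras on compact metric spaces, and the
continuous functions of bounded variation on the circle. At the end of
Section~\ref{sec_proof} we show that the exponent $1/\mu$ cannot be raised. We
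also show that $C(M(R))$ is the only symmetric algebra that contains $\Pi$ for
all data. So in general one has to pass to a larger algebra.

For systems on the lattice $\mZ^d$ we can say how much is lost. Let
$\mT=\mR/2\pi\mZ$. For $0<k<\infty$ put $r=\lceil k\rceil-1$, and let
$\Lambda^k$ be the algebra of $C^r$ functions on $\mT^d$ whose derivatives of
order $r$ are H\"older continuous of order $k-r\in(0,1]$. Its maximal ideal
space is $\mT^d$, and (A1) holds with complex conjugation as the involution.
For $\beta\geq0$, the weighted Wiener algebra $\calW_\beta$ consists of the
functions $f(\theta)=\sum_{j\in\mZ^d}f_je^{ij\cdot\theta}$ with
$\sum_j(1+|j|)^\beta|f_j|<\infty$. A matrix belongs to one of these algebras if
its entries do.

\begin{theorem}
\label{thm_lattice}
Fix integers $d,\mu\geq1$ and a real number $k>0$. Consider data
$\Sigma:\mT^d\to\Omega$, of arbitrary matrix sizes, with
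$\mu(\Sigma(\theta))\leq\mu$ for all $\theta$.
\begin{enumerate}
\item If $\Sigma\in\Lambda^k$ and $k>\mu/2$, then $\Pi\in\calW_\beta$, and
$P_\epsilon\to\Pi$ in $\calW_\beta$ as $\epsilon\to0$, whenever
$$
0\leq\beta<\min\Big\{\frac k\mu,\ \frac1\mu+\frac12-\frac1{2k}\Big\}-\frac d2 .
$$
\item We have $\Pi\in\calW_0$ for all such $\Sigma\in\Lambda^k$ if and only if
$$
\mu(d-1)<2\quad\text{and}\quad k>\mu d/2 .
$$
\item Let $\beta\geq0$. We have $\Pi\in\calW_\beta$ for all such
$\Sigma\in C^\infty$ if and only if $\beta<\frac1\mu-\frac{d-1}2$. The same
holds with trigonometric polynomials in place of $C^\infty$.
\item If $\Sigma$ is a trigonometric polynomial, then the Fourier coefficients
of $\Pi$ are $O(|j|^{-1-1/\mu})$. This exponent cannot be improved in general.
\end{enumerate}
\end{theorem}

In particular, for $d=1$ and couplings of finite range, (A2) and (A3) alone put
the solution in the Wiener algebra. We do not claim that the range of weights
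in (1) is optimal for each finite $k$.

Theorem~\ref{main_theorem} is proved in Section~\ref{sec_proof}, and
Theorem~\ref{thm_lattice} in Section~\ref{sec_appl}.

\section{Proof of the main result}\label{sec_proof}

Until the proof of Theorem~\ref{main_theorem}, all data are complex matrices.
Let
$$
G_1(s)=C(sI-A)^{-1}B+D_1,\qquad G_2(s)=C(sI-A)^{-1}E+D_2 .
$$
Let $\Omega_0\subset\Omega$ be the open set of data for which $A$ is Hurwitz,
$D_1$ is injective and $\|G_2\|_\infty<\gamma$. For a rational matrix function
$\Phi$, we write $\Phi^*$ for the rational function that equals
$\Phi(i\omega)^*$ on the imaginary axis.

Suppose that $A$ is Hurwitz. In the factorization
$$
S_\Sigma(s)=\begin{bmatrix}I&0\\C(A-sI)^{-1}&I\end{bmatrix}
\begin{bmatrix}A-sI&0\\0&G_1(s)\end{bmatrix}
\begin{bmatrix}I&(A-sI)^{-1}B\\0&I\end{bmatrix},
$$
the first factor and its inverse are bounded on $i\mR$, and the last factor has
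determinant $1$. Hence, locally uniformly in $\Sigma$,
\begin{equation}
\label{compare}
K^{-1}\delta_\Sigma(\omega)\leq(1+\omega^2)^n\det(G_1^*G_1)(i\omega)
\leq K\delta_\Sigma(\omega)\qquad(\omega\in\mR).
\end{equation}
So for left invertible data with $A$ Hurwitz, $2\mu(\Sigma)$ is the highest
order of a zero of $\det(G_1^*G_1)$ on $i\mR\cup\{\infty\}$.

The first lemma reduces matters to $\Omega_0$. It uses the reciprocal system, a
device applied to Riccati equations by Curtain \cite{Cur03}.

\begin{lemma}
\label{lem_reduce}
The set $\Omega$ is open. Each point of $\Omega$ has a neighbourhood on which
there is a smooth map into $\Omega_0$ that preserves both $\mu(\cdot)$ and the
set of semistabilizing solutions.
\end{lemma}

\begin{proof}
The Hermitian form of $\calL_\Sigma(P)$ at $(x,v)$, where $v=(u,w)$, is
\begin{equation}
\label{form}
2\re\langle Ax+\bB v,Px\rangle+|Cx+\bD v|^2-\gamma^2|w|^2 .
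\end{equation}
Choose $F_1,F_2$ as in (A3) at the given point, and use the same matrices at
nearby points. The substitution $u=F_1x+F_2w+u'$ turns \eqref{form} into the
form of the data $(A+BF_1,B,C+D_1F_1,D_1,D_2+D_1F_2,E+BF_2)$. It preserves both
conditions of Definition~\ref{def_semi}. It also preserves $\delta_\Sigma$,
since $S_\Sigma$ is multiplied on the right by a matrix of determinant $1$. We
may thus assume that $A$ is Hurwitz and $\|G_2\|_\infty<\gamma$ near the given
point. By left invertibility, $G_1(i\omega_0)$ is injective at that point for
some real $\omega_0$, and this persists nearby. In particular $\Omega$ is open.

Define new data by
$$
A'=(A-i\omega_0I)^{-1},\quad\bB'=-A'\bB,\quad C'=CA',\quad\bD'=\bD-CA'\bB .
$$
Then $A'$ is Hurwitz and $D_1'=G_1(i\omega_0)$. The new transfer functions take
the values $G_1(s)$ and $G_2(s)$ at $(s-i\omega_0)^{-1}$. The map
$s\mapsto(s-i\omega_0)^{-1}$ preserves the open right half plane and
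$i\mR\cup\{\infty\}$. So the new data lie in $\Omega_0$, and they have the same
$\mu(\cdot)$ by \eqref{compare}.

Put $\xi=(A-i\omega_0I)x+\bB v$. Then $x=A'\xi+\bB'v$ and
$Cx+\bD v=C'\xi+\bD'v$, and
$$
\re\langle Ax+\bB v,Px\rangle=\re\langle\xi,Px\rangle
=\re\langle A'\xi+\bB'v,P\xi\rangle .
$$
Thus the isomorphism $(x,v)\mapsto(\xi,v)$ carries \eqref{form} to the form of
the new data, and so it preserves the rank and matches the kernels. Finally,
for $\re s>0$, both $Ax+\bB v=sx$ and $A'\xi+\bB'v=(s-i\omega_0)^{-1}\xi$ are
equivalent to $\xi=(s-i\omega_0)x$.
\end{proof}

Let $\Theta$ be invertible. Given $(x,\lambda)\in\mC^{2n}$, the equations
\begin{equation}
\label{algebraic}
z=Cx+D_1u+D_2w,\qquad B^*\lambda+D_1^*z=0,\qquad E^*\lambda+D_2^*z=\gamma^2w
\end{equation}
have a unique solution, with $(u,w)=-\Theta^{-1}(\bB^*\lambda+\bD^*Cx)$. The
Hamiltonian matrix is the map
$$
H(x,\lambda)=(Ax+Bu+Ew,\,-A^*\lambda-C^*z).
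$$
Substitution shows that a Hermitian $P$ solves \eqref{ric} if and only if its
graph $\{(x,Px)\}$ is invariant under $H$. In that case, in the coordinates
$(x,\lambda-Px)$, the matrix $H$ is block upper triangular with diagonal blocks
$A_{\rm cl}$ and $-A_{\rm cl}^*$.

If $S_\Sigma(i\omega)$ annihilates a vector $(x,u)\neq0$, then $(x,0)$ is an
eigenvector of $H$ for $i\omega$. So there is no Hermitian stabilizing solution
when (A5) fails.

\begin{lemma}
\label{lem_unique}
Data $\Sigma\in\Omega_0$ have at most one semistabilizing solution.
\end{lemma}

\begin{proof}
Let $P$ be one. We claim that $P$ vanishes on the generalized eigenspace of
$A_{\rm cl}$ for each imaginary eigenvalue $i\omega$. If not, then by applying
powers of $A_{\rm cl}-i\omega I$ we find an $x$ such that $\lambda=Px\neq0$,
while $x_1=(A_{\rm cl}-i\omega I)x$ satisfies $Px_1=0$. Then
$(H-i\omega I)(x,\lambda)=(x_1,0)$. With $u,w,z$ as in \eqref{algebraic}, this
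reads
$$
x_1=(A-i\omega I)x+Bu+Ew,\qquad(i\omega I-A)^*\lambda=C^*z .
$$
Together with \eqref{algebraic}, these equations give
$$
0=\langle Px_1,x\rangle=\langle x_1,\lambda\rangle=\gamma^2|w|^2-|z|^2,
\qquad\gamma^2w=G_2(i\omega)^*z .
$$
Hence $|z|=\gamma|w|\leq\gamma^{-1}\|G_2\|_\infty|z|$. So $z=0$ and
$\lambda=0$, a contradiction. This proves the claim.

Let $V$ be the spectral subspace of $H$ for the open left half plane, and let
$X$ be its projection on the first coordinate. Since $-A_{\rm cl}^*$ has no
eigenvalue in that half plane, $V$ lies in the graph of $P$, and $X$ is the
corresponding spectral subspace of $A_{\rm cl}$. By the claim,
$\mC^n=X+\ker P$.

If $P'$ is another semistabilizing solution, then the Hermitian matrix $P-P'$
vanishes on $X$. Any $x$ is congruent modulo $X$ to some $y\in\ker P$ and to
some $y'\in\ker P'$. Therefore
$\langle(P-P')x,x\rangle=\langle(P-P')y,y'\rangle=0$.
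\end{proof}

We now work in $L^2=L^2(0,\infty)$, with vector values, and write
$\widetilde f(\omega)=\int e^{-i\omega t}f(t)\,dt$. Let $\Phi$ be rational,
without poles on $i\mR\cup\{\infty\}$. The Wiener--Hopf operator $W(\Phi)$
extends a function by zero, multiplies its Fourier transform by
$\Phi(i\omega)$, and restricts the resulting function to $(0,\infty)$. We call
$\Phi$ {\em stable} if all its poles lie in the open left half plane.
``Degree'' means McMillan degree. We use the following standard facts; see
\cite{BGKR,You}.
\begin{itemize}
\item[(F1)] $\|W(\Phi)\|\leq\|\Phi\|_\infty$, and
$W(\Psi_1^*\Phi\Psi_2)=W(\Psi_1)^*W(\Phi)W(\Psi_2)$ if $\Psi_1,\Psi_2$ are
stable.
\item[(F2)] $W(\Phi^*\Phi)-W(\Phi)^*W(\Phi)=\Gamma^*\Gamma$, where $\Gamma$ is
a Hankel operator of rank at most $\deg\Phi$.
\item[(F3)] If $\Phi$ is positive definite on $i\mR\cup\{\infty\}$, then
$\Phi=\Psi^*\Psi$, where $\Psi$ and $\Psi^{-1}$ are stable and of degree at
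most $\deg\Phi$.
\end{itemize}
For an operator $T$ on $L^2$, let $\|T\|_{1\to1}$ be the least constant in
$\|Tf\|_1\leq K\|f\|_1$ for $f\in L^1\cap L^2$. The next lemma is known
\cite{GCP}. What matters is that its constant does not depend on the location
of the poles.

\begin{lemma}
\label{lem_L1}
If $G$ is stable, then
$\|W(G)\|_{1\to1}+\|W(G)^*\|_{1\to1}\leq K\|G\|_\infty$, where $K$ depends only
on the size and the degree of $G$.
\end{lemma}

\begin{proof}
We may take $G$ scalar. Write $G(i\omega)=G(\infty)+\widetilde g(\omega)$. The
operator on $L^2$ with kernel $g(t+r)$ has norm at most $\|G\|_\infty$ and rank
at most $\deg G$. Its Schmidt expansion is
$g(t+r)=\sum_is_ia_i(t)\overline{b_i(r)}$, where $a_i,b_i$ are exponential
polynomials of $L^2$ norm one. Setting $r=t$ and integrating gives
$\|g\|_1\leq2\sum_is_i\leq2(\deg G)\|G\|_\infty$. Young's inequality completes
the proof.
\end{proof}

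Let $\sigma_\Sigma(\omega)$ be the least singular value of $G_1(i\omega)$. Call
$\Sigma\in\Omega_0$ {\em regular} if $\sigma_\Sigma>0$ on $\mR$; this is an
open condition. Put $W_i=W(G_i)$. For regular data, (F3) gives
$G_1^*G_1=O^*O$ with $O^{\pm1}$ stable. Then $N=G_1O^{-1}$ is stable and
$N^*N=I$. By (F1), $W_1=W(N)W(O)$, where $W(N)$ is an isometry and $W(O)$ is
invertible. So $W_1$ is injective with closed range, and
$$
Q=I-W(N)W(N)^*
$$
is the orthogonal projection onto $\ker W_1^*$. Define
$$
T=\gamma^2I-W_2^*QW_2 .
$$

\begin{lemma}
\label{lem_inverse}
Let $\calK\subset\Omega_0$ be compact. There is a $K$ such that, for every
regular $\Sigma\in\calK$, the operators $W_2$, $W_2^*$, $Q$ and $T^{-1}$ have
norm at most $K$, both on $L^2$ and in the sense of $\|\cdot\|_{1\to1}$.
\end{lemma}

\begin{proof}
Choose $\eta\in(0,1)$ with $\|G_2\|_\infty^2\leq(1-\eta)\gamma^2$ on $\calK$.
Then $T\geq\eta\gamma^2I$, and the $L^2$ bounds follow. Every rational function
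in this proof has degree bounded in terms of $n$. Since $\|N\|_\infty=1$,
Lemma~\ref{lem_L1} bounds $W_2$, $W_2^*$, $Q$ and $T$ in $\|\cdot\|_{1\to1}$.

It remains to treat $T^{-1}$. By (F1), and by (F2) applied to $N^*G_2$,
$$
T=W(\Phi)-\Gamma^*\Gamma,\qquad\Phi=\gamma^2I-G_2^*(I-NN^*)G_2 ,
$$
where the rank of $\Gamma$ is at most a number $r$ depending only on $n$. On
$i\mR\cup\{\infty\}$ we have $\eta\gamma^2I\leq\Phi\leq\gamma^2I$. Factor
$\Phi=\Psi^*\Psi$ as in (F3) and put $U=W(\Psi^{-1})$. Lemma~\ref{lem_L1}
bounds $U$ and $U^*$ in $\|\cdot\|_{1\to1}$. Also $U^{-1}=W(\Psi)$ has norm at
most $\gamma$ on $L^2$. By (F1),
$$
U^*TU=I-Y,\qquad Y=U^*\Gamma^*\Gamma U .
$$
The first equality shows that $\|Y\|_{1\to1}\leq K$ and $I-Y\geq\eta I$. The
second shows that $Y\geq0$ and that $Y$ has rank at most $r$.

Thus $Y$ has at most $r$ nonzero eigenvalues $y_i$, all in $(0,1-\eta]$. The
polynomial $\chi(y)=y\prod_i(y-y_i)$ satisfies $\chi(Y)=0$ and
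$\chi(1)\geq\eta^r$. Hence $(I-Y)^{-1}=q(Y)$, where
$$
q(y)=\frac{\chi(1)-\chi(y)}{\chi(1)(1-y)}
$$
is a polynomial of degree at most $r$, with coefficients bounded in terms of
$r$ and $\eta$. It follows that $T^{-1}=Uq(Y)U^*$ satisfies
$\|T^{-1}\|_{1\to1}\leq K$.
\end{proof}

The following estimate is the key step. Note that $\calK$ may contain data that
are not regular. We write $\calP(\Sigma)$ for the semistabilizing solution,
when it exists.

\begin{proposition}
\label{prop_derivative}
For regular $\Sigma$, the solution $\calP(\Sigma)$ exists, is positive
semidefinite, and depends smoothly on $\Sigma$. For each compact
$\calK\subset\Omega_0$ there are $K,b>0$ such that its derivative satisfies
\begin{equation}
\label{derivative}
\|d\calP(\Sigma)\|\leq
K\Big(1+\int_{-b}^b\frac{d\omega}{\sigma_\Sigma(\omega)}\Big)
\qquad\text{for all regular }\Sigma\in\calK .
\end{equation}
\end{proposition}

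\begin{proof}
For $x_0\in\mC^n$ put $z_0(t)=Ce^{tA}x_0$, and consider the following equations
in $L^2$:
\begin{equation}
\label{saddle}
z=z_0+W_1u+W_2w,\qquad W_1^*z=0,\qquad W_2^*z=\gamma^2w .
\end{equation}
After $z$ is eliminated, this is a linear system for $(u,w)$ with the operator
$$
\begin{bmatrix}W_1^*W_1&W_1^*W_2\\W_2^*W_1&W_2^*W_2-\gamma^2I\end{bmatrix}.
$$
Its first diagonal entry is invertible, and the Schur complement is $-T$. So
\eqref{saddle} has a unique solution, which depends smoothly on $\Sigma$. Since
$z=Qz$ and $QW_1=0$,
\begin{equation}
\label{wz}
z=Q(z_0+W_2w),\qquad w=T^{-1}W_2^*Qz_0 .
\end{equation}

Let $x$ be the state produced by $x_0,u,w$, and let
$\lambda(t)=\int_t^\infty e^{(r-t)A^*}C^*z(r)\,dr$. This is the only $L^2$
solution of $\lambda'=-A^*\lambda-C^*z$. We have $W_1^*z=B^*\lambda+D_1^*z$ and
$W_2^*z=E^*\lambda+D_2^*z$. Thus solutions of \eqref{saddle} correspond exactly
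to $L^2$ solutions of $(x,\lambda)'=H(x,\lambda)$ with $x(0)=x_0$.
Consequently the spectral subspace of $H$ for the open left half plane is the
graph of a matrix $P$, and $\lambda(0)=Px_0$. By \eqref{saddle} and \eqref{wz},
\begin{equation}
\label{value}
\langle x_0,Px_0\rangle=\langle z_0,z\rangle=\|z\|_2^2-\gamma^2\|w\|_2^2
=\|Qz_0\|_2^2+\langle Tw,w\rangle\geq0 .
\end{equation}
So $P$ is Hermitian and positive semidefinite, it solves \eqref{ric}, and
$A_{\rm cl}$ is Hurwitz. Hence $P=\calP(\Sigma)$, and it is smooth in $\Sigma$
by \eqref{value}.

Now let $\Sigma\in\calK$ and $|x_0|=1$. The $L^1$ and $L^2$ norms of $z_0$ are
bounded on $\calK$. By \eqref{wz} and Lemma~\ref{lem_inverse}, so are those of
$w$ and $z$. Therefore the functions
\begin{equation}
\label{bounded}
\widetilde z\quad\text{and}\quad
G_1\widetilde u=\widetilde z-\widetilde{z_0}-G_2\widetilde w
\end{equation}
have norm at most $K$ in both $L^\infty(\mR)$ and $L^2(\mR)$.

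Let a dot denote the derivative in a unit direction of the data space, and
differentiate $\|z\|_2^2-\gamma^2\|w\|_2^2$. The terms containing $\dot u$ and
$\dot w$ cancel by \eqref{saddle}, and we obtain
$$
\langle x_0,\dot Px_0\rangle
=2\re\big\langle\dot z_0+W(\dot G_1)u+W(\dot G_2)w,\ z\big\rangle .
$$
The norms $\|\dot z_0\|_2$ and $\|\dot G_i\|_\infty$ are bounded on $\calK$.
Plancherel's theorem gives
$$
|\langle x_0,\dot Px_0\rangle|
\leq K+K\int_\mR|\widetilde u|\,|\widetilde z|\,d\omega
\leq K+K\int_\mR\frac{|G_1\widetilde u|\,|\widetilde z|}{\sigma_\Sigma}\,d\omega .
$$
Since $D_1$ is injective throughout $\calK$, there is a $b$ with
$\sigma_\Sigma(\omega)\geq K^{-1}$ for $|\omega|\geq b$ and $\Sigma\in\calK$.
Use the $L^2$ bounds for \eqref{bounded} on $|\omega|\geq b$, and the
$L^\infty$ bounds on $[-b,b]$. As $\dot P$ is Hermitian, \eqref{derivative}
follows.
\end{proof}

We regard the data space as a real Euclidean space. We need three facts about
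semialgebraic sets and functions; see \cite{BCR,vdD}.
\begin{itemize}
\item[(S1)] A set defined from polynomial inequalities by logical connectives
and quantifiers over real variables is semialgebraic.
\item[(S2)] A semialgebraic function on $(0,1)$ either vanishes near $0$, or is
asymptotic to $at^q$ as $t\to0$, with $a\neq0$ and $q$ rational.
\item[(S3)] If $f(a,t)$ is semialgebraic on $\mR^N\times\mR$ and continuous in
$t$, then for each $a$ the line splits into intervals on which $f(a,\cdot)$ is
monotone, and their number is bounded independently of $a$.
\end{itemize}

\begin{proposition}
\label{prop_holder}
Every $\Sigma\in\Omega$ has a unique semistabilizing solution $\calP(\Sigma)$,
and $\calP(\Sigma)\geq0$. Let $\mu\geq1$ be an integer, and let
$\calK\subset\Omega$ be a compact set on which $\mu(\cdot)\leq\mu$. Then, on a
neighbourhood of $\calK$, the map $\calP$ agrees with a semialgebraic map $F$
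that is defined on the whole data space and satisfies
$$
\|F(\Sigma)-F(\Sigma')\|\leq K|\Sigma-\Sigma'|^{1/\mu}
\qquad\text{for all }\Sigma,\Sigma' .
$$
\end{proposition}

\begin{proof}
{\em Step 1: a lower bound for $\sigma_\Sigma$.} Let $\Sigma^\circ\in\Omega_0$
and $\mu(\Sigma^\circ)\leq\mu$. Choose $r\in(0,1)$ such that every disc with
real centre and radius $2r$ contains at most $2\mu$ roots of
$\delta_{\Sigma^\circ}$, counted with multiplicity. On $\Omega_0$ the degree of
$\delta_\Sigma$ is exactly $2n$, so its roots $\zeta_1,\dots,\zeta_{2n}$ vary
continuously. Hence there is a closed ball $\calB\subset\Omega_0$ about
$\Sigma^\circ$ such that, for $\Sigma\in\calB$, every disc with real centre and
radius $r$ contains at most $2\mu$ of them. Put
$$
\rho_\Sigma(\omega)=\min\{1,|\omega-\re\zeta_1|,\dots,|\omega-\re\zeta_{2n}|\}.
$$
Each factor $|\omega-\zeta_j|$ is at least $\rho_\Sigma(\omega)$, and at most
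$2\mu$ factors are less than $r$. So
$\delta_\Sigma\geq K^{-1}\rho_\Sigma^{2\mu}$. Also
$\det(G_1^*G_1)\leq K\sigma_\Sigma^2$. By \eqref{compare}, for each $b$ there
is a $K$ with
\begin{equation}
\label{lower}
\sigma_\Sigma(\omega)\geq K^{-1}\rho_\Sigma(\omega)^\mu
\qquad(|\omega|\leq b,\ \Sigma\in\calB).
\end{equation}

{\em Step 2: regularization.} For some $\epsilon_0\in(0,1]$, the data
$\Sigma_\epsilon$ with $\Sigma\in\calB$ and $0\leq\epsilon\leq\epsilon_0$ form a
compact subset of $\Omega_0$ (with $p+n+m$ outputs). We have
$\sigma_{\Sigma_\epsilon}^2\geq\sigma_\Sigma^2+\epsilon^2$, so
$\Sigma_\epsilon$ is regular when $\epsilon>0$. By \eqref{derivative} and
\eqref{lower},
$$
\|d\calP(\Sigma_\epsilon)\|\leq K\kappa(\epsilon),\qquad
\kappa(\epsilon)=\int_0^1\frac{dt}{t^\mu+\epsilon}.
$$
The function $\kappa$ is decreasing. It is $O(\epsilon^{1/\mu-1})$ if
$\mu\geq2$, and it equals $\log(1+1/\epsilon)$ if $\mu=1$. Integration along
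segments gives, for $\Sigma,\Sigma'\in\calB$ and
$0<\epsilon'<\epsilon\leq\epsilon_0$,
$$
\|\calP(\Sigma_\epsilon)-\calP(\Sigma_{\epsilon'})\|
\leq K\int_0^\epsilon\kappa,\qquad
\|\calP(\Sigma_\epsilon)-\calP(\Sigma'_\epsilon)\|
\leq K\kappa(\epsilon)|\Sigma-\Sigma'| .
$$
So $\calP(\Sigma_\epsilon)$ converges as $\epsilon\to0$. Since $\Theta$ is
invertible at $\Sigma$, we may pass to the limit in \eqref{ric} and
\eqref{acl}. The limit is a positive semidefinite semistabilizing solution for
$\Sigma$.

Shrink $\calB$ so that its diameter is at most $\epsilon_0$, and take
$\epsilon=|\Sigma-\Sigma'|$. Since
$\epsilon\kappa(\epsilon)\leq\int_0^\epsilon\kappa$, we obtain
\begin{equation}
\label{modulus}
\|\calP(\Sigma)-\calP(\Sigma')\|\leq
\begin{cases}K\epsilon^{1/\mu}&\text{if }\mu\geq2,\\
K\epsilon\log(2/\epsilon)&\text{if }\mu=1.\end{cases}
\end{equation}
With $\mu=n$, the point $\Sigma^\circ\in\Omega_0$ is arbitrary. Lemmas
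\ref{lem_reduce} and \ref{lem_unique} now give existence, uniqueness and
positivity on all of $\Omega$. The conditions defining $\Omega$, and those in
Definition~\ref{def_semi}, are of the kind described in (S1). So $\calP$ is
semialgebraic.

{\em Step 3: removal of the logarithm.} Let $\mu=1$. The function
$$
t\mapsto\max\{\|\calP(\Sigma)-\calP(\Sigma')\|:
\Sigma,\Sigma'\in\calB,\ |\Sigma-\Sigma'|\leq t\}
$$
is semialgebraic by (S1), and it is $O(t\log(2/t))$ by \eqref{modulus}. An
exponent $q<1$ in (S2) is therefore impossible. So the function is $O(t)$, and
$\calP$ is Lipschitz on $\calB$.

{\em Step 4: extension.} By the preceding steps and Lemma~\ref{lem_reduce},
each point of $\calK$ is the centre of a closed ball in $\Omega$ on which
$\calP$ is H\"older continuous of order $1/\mu$. Finitely many of the
concentric open balls of half the radius cover $\calK$. Let $Z$ be the union of
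their closures. Two sufficiently close points of $Z$ lie in one of the original
balls, and $\calP$ is bounded on $Z$. So $\calP$ is H\"older continuous of
order $1/\mu$ on $Z$. If $f$ is a real coordinate of $\calP$ and $K$ is its
H\"older constant on $Z$, then
$$
\Sigma\mapsto\min_{\Sigma'\in Z}\big(f(\Sigma')+K|\Sigma-\Sigma'|^{1/\mu}\big)
$$
extends $f|_Z$ with the same constant, and is semialgebraic by (S1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main_theorem}]
The set $\widehat\Sigma(M(R))$ is a compact subset of $\Omega$. By
Proposition~\ref{prop_holder},
$\Pi=\calP\circ\widehat\Sigma=F\circ\widehat\Sigma$, and this gives (1) and
(2).

The data $\Sigma_0$ differ from $\Sigma$ only by zero rows, which change
neither $\calL_\Sigma$ nor $\delta_\Sigma$. Apply
Proposition~\ref{prop_holder} to the compact set $\widehat{\Sigma_0}(M(R))$,
and call the resulting map $F_0$. For all small $\epsilon$, the set
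$\widehat{\Sigma_\epsilon}(M(R))$ lies in the part of $\Omega$ where
$\calP=F_0$. So $\Sigma_\epsilon$ satisfies (A2) and (A3). It satisfies (A1)
because $\epsilon$ is real. For $\epsilon>0$ it satisfies (A5) and (A6),
because the output contains $\epsilon x$ and $\epsilon u$.
Theorem~\ref{thm_sasane} provides $P_\epsilon\in R^{n\times n}$. By (A1),
$\widehat{P_\epsilon}(\varphi)$ is a Hermitian stabilizing solution for
$\widehat{\Sigma_\epsilon}(\varphi)$. Uniqueness gives
\begin{equation}
\label{Peps}
\widehat{P_\epsilon}=F_0\circ\widehat{\Sigma_\epsilon},\qquad
\Pi=F_0\circ\widehat{\Sigma_0},
\end{equation}
and (3) follows.

Case (4a) follows from Theorem~\ref{thm_sasane} and uniqueness. In case (4b),
the real and imaginary parts of the entries of $\widehat\Sigma$ belong to
$\widehat R$ by (A1), and $F$ is Lipschitz. Case (4c) follows from (2).
\end{proof}

All our statements of optimality come from a chain of integrators.

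\begin{example}
\label{ex_chain}
For $c\in\mC$, let $\Sigma[c]$ be the data of the system
$$
x_1'=x_2,\quad\dots,\quad x_{\mu-1}'=x_\mu,\quad x_\mu'=u,\qquad z=(cx_1,u),
$$
with $E=0$ and $D_2=0$. Here $(A,B)$ is controllable and $D_1$ is injective. So
$\Sigma[c]\in\Omega$, and $\mu(\Sigma[c])\leq n=\mu$. The characteristic
polynomial of $H$ is $s^{2\mu}+(-1)^\mu|c|^2$. For $c\neq0$ it has no imaginary
roots, and its roots in the left half plane are the eigenvalues of
$A_{\rm cl}=A-BB^*P$. For $c=0$ all eigenvalues vanish. The trace of
$A_{\rm cl}$ is $-P_{\mu\mu}$, so
\begin{equation}
\label{root}
\calP(\Sigma[c])_{\mu\mu}=b_\mu|c|^{1/\mu}
\end{equation}
with a constant $b_\mu>0$. Thus the exponent in
Theorem~\ref{main_theorem}(2) cannot be raised.
\end{example}

Recall that $R$ is {\em symmetric} if
$\widehat{f^\star}=\overline{\widehat f}$ for all $f\in R$. Then (A1) holds
automatically.

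\begin{proposition}
Let $R$ be symmetric. Then $\Pi$ has entries in $\widehat R$ for all data
satisfying {\rm(A2)} and {\rm(A3)} if and only if $\widehat R=C(M(R))$.
\end{proposition}

\begin{proof}
One direction is Theorem~\ref{main_theorem}(4c). For the other, apply
\eqref{root} with $\mu=2$ and $c\in R$. It shows that $\widehat R$ contains the
nonnegative square root of each of its nonnegative elements. By Katznelson's
theorem \cite{Kat}, a commutative unital semisimple Banach algebra that is
closed under conjugation and has this property is all of $C(M(R))$.
\end{proof}

Left invertibility cannot be dispensed with either, in agreement with
\cite{SS}. Take scalars $A=-1$, $C=1$, $E=D_2=0$ and $D_1=t\neq0$. The solution
is $0$ if $B=0$, and $1/2$ if $B=-2t$. So $\calP$ has no continuous extension
to the point where $B=D_1=0$.

\section{Application to spatially invariant systems}\label{sec_appl}

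The Fourier transform turns a spatially invariant system on $\mZ^d$ into a
family of data $\Sigma(\theta)$, $\theta\in\mT^d$. The $j$th Fourier
coefficient of $\Pi$ couples sites whose positions differ by $j$; see
\cite{BPD}.

H\"older continuity of order $1/\mu\leq1/2$ does not imply that these
coefficients are summable, even when $d=1$. We therefore also use the fact that
$\calP$ is semialgebraic. The auxiliary lemma below follows Yomdin's method of
replacing a smooth map by piecewise polynomial ones \cite{YC}. For roots of
polynomials with smooth coefficients, finer results are due to Parusi\'nski and
Rainer \cite{PR}. From now on $|j|$ denotes the maximum norm on $\mZ^d$, which
does not affect the statements.

\begin{lemma}
\label{lem_compose}
Let $F:\mR^N\to\mR$ be semialgebraic and H\"older continuous of order
$\alpha\in(0,1]$. Let $g:\mT^d\to\mR^N$ belong to $\Lambda^k$, where
$k\alpha>1/2$. Put $f=F\circ g$ and
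$\tau=\min\{k\alpha,\ \alpha+\frac12-\frac1{2k}\}$. Then
\begin{equation}
\label{shell}
\sum_{2^l\leq|j|<2^{l+1}}|f_j|\leq K2^{l(d/2-\tau)}\qquad(l=0,1,2,\dots),
\end{equation}
uniformly for $g$ in a bounded subset of $\Lambda^k$. If $g$ is a trigonometric
polynomial, then $f_j=O(|j|^{-1-\alpha})$.
\end{lemma}

\begin{proof}
First let $d=1$, and write $\Delta_th(\theta)=h(\theta+t)-h(\theta)$. We show
that
\begin{equation}
\label{second}
\|\Delta_t^2f\|_2\leq Kt^\tau\qquad(0<t\leq1).
\end{equation}
If $k\leq1$, this is clear, since $f$ is H\"older continuous of order
$k\alpha$. So let $k>1$.

For $\nu\geq0$, divide $\mT$ into $2^\nu$ equal arcs. On each arc, interpolate
$g$ by a polynomial of degree at most $\lceil k\rceil$ at $\lceil k\rceil+1$
equally spaced nodes, including the endpoints. This defines a continuous
function $g^{(\nu)}$. On each arc, $g$ is within $K2^{-\nu k}$ of a Taylor
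polynomial, which the interpolation reproduces. The difference between
$g^{(\nu)}$ and that polynomial is thus $O(2^{-\nu k})$, and by rescaling its
derivative is $O(2^{-\nu(k-1)})$. Hence
$\|g-g^{(\nu)}\|_\infty\leq K2^{-\nu k}$, and the $g^{(\nu)}$ have a common
Lipschitz constant.

Put $v_0=F\circ g^{(0)}$, and $v_\nu=F\circ g^{(\nu)}-F\circ g^{(\nu-1)}$ for
$\nu\geq1$. Then $f=\sum_\nu v_\nu$ uniformly, and
$$
\|\Delta_tv_\nu\|_\infty\leq K\min\{t,2^{-\nu k}\}^\alpha .
$$
The circle splits into at most $2^{\nu+1}$ arcs on which
$\Delta_tv_\nu=F\circ q_1-F\circ q_2-F\circ q_3+F\circ q_4$, with polynomials
$q_i$ of degree at most $\lceil k\rceil$. Apply (S3), with the coefficients of
the $q_i$ as parameters. It shows that the total variation satisfies
$\Var(\Delta_tv_\nu)\leq K2^\nu\|\Delta_tv_\nu\|_\infty$. Since
$\|\Delta_th\|_1\leq t\Var(h)$ for every $h$, we get
$$
\|\Delta_t^2v_\nu\|_2^2\leq\|\Delta_t^2v_\nu\|_\infty\|\Delta_t^2v_\nu\|_1
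\leq K2^\nu t\min\{t,2^{-\nu k}\}^{2\alpha}.
$$
Take square roots and sum, splitting the sum where $2^{-\nu k}$ passes $t$.
Both parts are geometric, and the tail converges because $k\alpha>1/2$. Thus
$$
\|\Delta_t^2f\|_2\leq Kt^{1/2}\sum_{\nu\geq0}2^{\nu/2}
\min\{t,2^{-\nu k}\}^\alpha\leq Kt^{\alpha+\frac12-\frac1{2k}},
$$
which proves \eqref{second}.

For general $d$, apply this on each circle parallel to a coordinate axis, and
integrate over the remaining variables. By Parseval's identity,
$\sum_j|e^{itj_a}-1|^4|f_j|^2\leq Kt^{2\tau}$ for $a=1,\dots,d$. Take
$t=2^{-l}$. If $2^l\leq|j|<2^{l+1}$, then $1\leq t|j_a|<2$ for some $a$. So the
sum of $|f_j|^2$ over these $j$ is at most $K2^{-2l\tau}$, and the
Cauchy--Schwarz inequality gives \eqref{shell}.

Finally, let $g$ be a trigonometric polynomial. On each coordinate circle,
$\Delta_tf=F\circ q_1-F\circ q_2$ with trigonometric polynomials $q_i$ of
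bounded degree. In the variable $\tan(\theta/2)$ these functions form a
semialgebraic family, so (S3) gives $\Var(\Delta_tf)\leq Kt^\alpha$. Hence
$\|\Delta_t^2f\|_{L^1(\mT^d)}\leq Kt^{1+\alpha}$ in each coordinate direction,
and so $|e^{itj_a}-1|^2|f_j|\leq Kt^{1+\alpha}$. Choose $a$ with $|j_a|=|j|$,
and $t=1/|j|$.
\end{proof}

The next lemma supplies the counterexamples. It uses two classical devices:
curvature, as for Bochner--Riesz multipliers \cite{Ste}, and random signs, as
in the study of Bernstein's theorem \cite{Kah}.

\begin{lemma}
\label{lem_counter}
Let $d,\mu\geq1$ be integers, and let $\alpha=1/\mu$.
\begin{enumerate}
\item If $c(\theta)=\sin\theta_d-\sum_{a<d}(1-\cos\theta_a)$, then
$|c|^\alpha\notin\calW_\beta$ for $\beta\geq\max\{0,\alpha-\frac{d-1}2\}$.
\item There is a nonnegative $c\in\Lambda^{\mu d/2}$ with
$c^\alpha\notin\calW_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
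(1) Write $\theta=(\theta',\theta_d)$, and put
$h(\theta')=\arcsin\sum_{a<d}(1-\cos\theta_a)$ and $y=\theta_d-h(\theta')$.
Near the origin, $c$ is $y$ times a smooth positive function. Suppose that
$|c|^\alpha\in\calW_\beta$. The algebra $\calW_\beta$ contains $C^\infty$, so
it then contains
$$
f(\theta)=\psi(\theta')\chi(y)|y|^\alpha ,
$$
where $\psi$ and $\chi$ are smooth, equal $1$ near $0$, and have small
supports. We have $f_j=(2\pi)^{-d}I(j_d)J(j)$, where
$$
I(\xi)=\int\chi(y)|y|^\alpha e^{-i\xi y}\,dy,\qquad
J(j)=\int\psi(\theta')e^{-i(j'\cdot\theta'+j_dh(\theta'))}\,d\theta' ,
$$
and $J=1$ if $d=1$. The classical formula for the Fourier transform of
$|y|^\alpha$ gives
$I(\xi)\sim-2\Gamma(1+\alpha)\sin(\pi\alpha/2)|\xi|^{-1-\alpha}$ as
$|\xi|\to\infty$.

For $d\geq2$, the Hessian of $h$ at $0$ is the identity. So the graph of $h$
has nonzero Gaussian curvature over the support of $\psi$, and therefore
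$|J(j)|\leq K|j|^{-(d-1)/2}$ by \cite[Chapter VIII, \S3]{Ste}. By Parseval's
identity, $\sum_{j'}|J(j)|^2$ is a positive constant independent of $j_d$.
Hence $\sum_{j'}|J(j)|\geq K^{-1}|j_d|^{(d-1)/2}$, and this also holds for
$d=1$. For all large $j_d$ we obtain
$$
\sum_{j'}(1+|j|)^\beta|f_j|\geq K^{-1}j_d^{\,\beta-1-\alpha+(d-1)/2}.
$$
The sum over $j_d$ diverges, which is a contradiction.

(2) For each sufficiently large $\nu$, choose at least
$K^{-1}\nu^{-2}2^{\nu d}$ disjoint open cubes of side $2^{-\nu}$ in the slab
$(\frac1{\nu+1},\frac1\nu)\times(0,1)^{d-1}$. Enumerate all these cubes as
$\theta_q+h_q(0,1)^d$. Fix a smooth $\psi\geq0$, not identically zero, with
compact support in $(0,1)^d$. For a bounded real sequence $a=(a_q)$ put
$$
f^a(\theta)=\sum_qa_qh_q^{d/2}\psi\big((\theta-\theta_q)/h_q\big).
$$
The map $a\mapsto f^a$ is continuous from $\ell^\infty$ to $C(\mT^d)$. If its
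range were in $\calW_0$, it would be bounded into $\calW_0$ by the closed graph
theorem.

Let the $a_q$ be independent random signs. Choose $b>0$ such that the Fourier
transform $\widetilde\psi$ has no zero on $[-b,b]^d$. If $\nu$ is large and
$b2^{\nu-1}<|j|\leq b2^\nu$, Khintchine's inequality gives
$$
\mathbb E|f^a_j|\geq
K^{-1}\Big(\sum_qh_q^{3d}|\widetilde\psi(h_qj)|^2\Big)^{1/2}
\geq K^{-1}\nu^{-1}2^{-\nu d},
$$
where in the last step we kept only the cubes of side $2^{-\nu}$. There are at
least $K^{-1}2^{\nu d}$ such $j$. So $\mathbb E\sum_j|f^a_j|=\infty$, and the
map is not bounded into $\calW_0$. Hence $f^a\notin\calW_0$ for some bounded
$a$. Passing to the positive or negative part of $a$, we may assume that
$a\geq0$.

Put $k=\mu d/2$ and $r=\lceil k\rceil-1$. As the supports are disjoint,
$$
c:=(f^a)^\mu=\sum_qa_q^\mu h_q^k\,\psi^\mu\big((\theta-\theta_q)/h_q\big).
$$
This series and its derivatives up to order $r$ converge uniformly. The
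derivatives of order $r$ of its terms have a common H\"older constant of order
$k-r$, and at most two terms contribute at any given pair of points. So
$c\in\Lambda^k$, while $c^\alpha=f^a\notin\calW_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lattice}]
Put $\alpha=1/\mu$, and let $\tau$ be as in Lemma~\ref{lem_compose}.

(1) For small $\epsilon\geq0$, the data $\Sigma_\epsilon$ form a bounded set in
$\Lambda^k$. By \eqref{Peps} and Lemma~\ref{lem_compose}, the entries of $\Pi$
and of the $P_\epsilon$ satisfy \eqref{shell} with one constant. So if
$\beta<\tau-d/2$, their weighted Fourier series converge absolutely, with tails
that are small uniformly in $\epsilon$. By Theorem~\ref{main_theorem}(3), each
Fourier coefficient of $P_\epsilon$ converges to that of $\Pi$. Hence
$P_\epsilon\to\Pi$ in $\calW_\beta$.

(2) The two conditions say that either $d=1$ and $k>\mu/2$, or $d=2$, $\mu=1$
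and $k>1$. In both cases $\tau>d/2$, so (1) applies with $\beta=0$. For the
converse, use the data $\Sigma[c(\theta)]$ of Example~\ref{ex_chain}, for which
$\Pi_{\mu\mu}=b_\mu|c|^\alpha$. If $\mu(d-1)\geq2$, take $c$ from
Lemma~\ref{lem_counter}(1). If $k\leq\mu d/2$, take $c$ from
Lemma~\ref{lem_counter}(2).

(3) For sufficiency, take $k$ large in (1). For necessity, use
$\Sigma[c(\theta)]$ with the trigonometric polynomial of
Lemma~\ref{lem_counter}(1).

(4) The estimate is the last assertion of Lemma~\ref{lem_compose}. Now take the
data $\Sigma[\sin\theta_1]$. A bound with a higher decay exponent would put
$|\sin\theta_1|^\alpha$ in the algebra $\calW_\alpha$ on $\mT$. This
contradicts Lemma~\ref{lem_counter}(1) for $d=1$.
\end{proof}

Theorem~\ref{thm_lattice}(1) has a consequence for design. A common way to
restore exponential stability is to solve the regularized problem for a small
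$\epsilon$. Theorem~\ref{thm_sasane} localizes each $P_\epsilon$, but gives no
bound as $\epsilon\to0$. In the range of Theorem~\ref{thm_lattice}(1), the
localization is uniform in $\epsilon$. If (A6) holds, the gains
$-\Theta^{-1}(\bB^*P+\bD^*C)$ of the regularized problems converge in
$\calW_\beta$ as well. Indeed, their other factors converge in $\Lambda^k$,
which embeds in $\calW_\beta$ for $\beta<k-d/2$ by Bernstein's theorem.

A platoon of double integrators with a penalty on the distances between
neighbours is Example~\ref{ex_chain} with $\mu=2$ and
$c(\theta)=1-e^{i\theta}$. There $\Pi_{22}$ is a multiple of
$|\sin(\theta/2)|^{1/2}$, with coefficients of order $|j|^{-3/2}$. By
Theorem~\ref{thm_lattice}(4), the decay is no slower for any $H^\infty$ problem
with couplings of finite range that satisfies (A2) and (A3) and whose zeros on
$i\mR\cup\{\infty\}$ are at most double.

\end{document}
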